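# On the Stable Sequential Kuhn-Tucker Theorem for All Minimizers of the Lagrangian in Problems with Integral Functionals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without strong convexity, the stable sequential Kuhn-Tucker theorem asserts only that *some* minimizers of the Lagrangian approximate a solution. The multipliers do not say which ones. This article determines when "some" can be replaced by "all" in problems with an integral objective functional, a compact set of control values and an integral constraint in a Hilbert space. Neither convexity nor regularity is assumed.

The answer is governed by a number $\theta$ that measures how much of the kernel of the constraint operator fits into finite-dimensional subspaces. If the dual value is finite, there are nearly optimal multipliers for which every minimizer misses this value and the constraint by at most $(\theta\int r^2)^{1/2}+\varepsilon$. Here $r$ is the radius of the set of values of the integrands. The constant is sharp, and the number of constraints does not enter. For $\theta=0$ we obtain the stable theorem for all minimizers. For equality constraints, $\theta=0$ is also necessary if the theorem is to hold for every objective integrand and right-hand side. The condition is verified for pointwise state constraints in time-invariant linear systems and for final observation of autonomous symmetric parabolic equations.

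**Keywords:** Sequential Optimization; Stable Kuhn-Tucker Theorem; Dual Regularization; Singular Control; Nonconvex Integrand; Shapley-Folkman Theorem; Brascamp-Lieb Condition; Inverse Problems

## 1. Introduction

The subject of this article is the problem

$$(P)\qquad F(u)\equiv\int_T f(t,u(t))\,dm\to\inf,\quad G(u)\equiv A[b(\cdot,u(\cdot))]-h\in -K,\quad u(t)\in U.$$

Here $U$ is compact, $f$ and $b$ are bounded, and $K$ is a pointed cone in a Hilbert space $H$. The operator $A:L_2(T;R^l)\to H$ is an integral operator with kernel $a(t):R^l\to H$. Such problems are called Lyapunov problems [1]. They arise when the state is eliminated from a control or inverse problem that is linear in the state.

Sumin's stable sequential Kuhn-Tucker theorem [2,3] approximates solutions of a convex problem by minimizers of the regular Lagrangian. It tolerates errors in the data and does not need a Kuhn-Tucker vector. For a strongly convex objective functional the minimizer is unique, so the theorem is also a method of solution. For a merely convex one, Theorems 3.3, 4.3 and 5.1 of [3] hold only for *some* minimizers. The maximum principle is silent on the singular set, and choosing the right minimizer is again a constrained problem.

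**Example 1.1.** *Let $\dot x=u$, $x(0)=0$, $|u(t)|\le1$ on $[0,1]$, and $F\equiv0$. Impose either the constraint $x(1)=0$ or the constraint $x(\cdot)=0$ in $L_2(0,1)$.*

In both cases dual regularization with exact data returns $\lambda=0$, and every control minimizes the Lagrangian. In the first case no other multiplier helps, because one of the controls $u\equiv\pm1$ is always a minimizer. In the second case take $\lambda^k(t)=\cos2\pi kt$. The Lagrangian then has the single minimizer $u^k(t)=\operatorname{sign}\sin2\pi kt$, and its trajectory tends to zero.

Thus an infinite-dimensional constraint, the usual source of irregularity, can make the selection unnecessary. In the example $A^*$ has dense range and the multipliers can be guessed. In general $A$ has a large null space, so a change of the multiplier cannot imitate an arbitrary change of the cost.

Put $H_t\equiv a(t)R^l$ and

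$$\theta\equiv\sup_E\frac1{\dim E}\int_T\dim(H_t\cap E)\,dm, \tag{1}$$

where $E$ runs over the nonzero finite-dimensional subspaces of $H$. Let $r(t)$ be the radius of the smallest ball containing all points $(f(t,v),a(t)b(t,v))$, $v\in U$. Under the assumptions of Section 2 we prove the following.

1. If the dual value $V^*$ is finite, there are nearly optimal multipliers for which every minimizer $u$ of the Lagrangian satisfies
$$|F(u)-V^*|^2+\operatorname{dist}^2(G(u),-K)\le\theta\int_Tr^2\,dm+\varepsilon .$$
The constant is sharp (Theorem 4.1).
2. If $\theta=0$, the stable sequential Kuhn-Tucker theorem holds for all minimizers, without any convexity (Theorem 4.2).
3. If $\theta>0$ and the constraint is an equality, this conclusion fails for some convex problem with the same operator (Theorem 4.3).

The usual ways around the selection problem are to average minimizers [4] or to add a strongly convex term [5]. The resulting controls need not minimize the original Lagrangian. For nonconvex problems, results of Shapley-Folkman and Lyapunov type [6-9] show that a good control exists, but it is not determined by a multiplier. In particular, the dimension-free estimates of [7,9] randomize the summands independently.

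The closest results known to us on *all* minimizers are [10,11]. They concern finitely many constraints and assume uniqueness in the relaxed problem or genericity of the costs. Here the costs may be as degenerate as in Example 1.1. A qualitative precursor is Lindenstrauss's proof of Lyapunov's theorem [12], which exploits the absence of finite-dimensional faces but gives neither multipliers nor an estimate.

Our proof adds a small Gaussian element to the multiplier. Its covariance is chosen so that ties at different points $t$ are broken almost independently. We borrow three ideas:

- randomized smoothing (see [13]);
- the scaling of subspaces to isotropic position under dimension conditions such as (1) (see [14,15]);
- the variance form of the geometric Brascamp-Lieb inequality (see [16]).

The infinite-dimensional versions needed here are proved below.

Section 2 states the assumptions. Section 3 constructs the perturbation and a randomized dual regularization algorithm, including its iterated form. Section 4 contains the three main theorems. Section 5 applies them to optimal control and to an inverse problem.

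## 2. Problem Statement

Let $(T,m)$ be a complete finite measure space, possibly with atoms. Let $U$ be a compact metric space and $D$ the set of measurable functions $u:T\to U$. The functions $f:T\times U\to R^1$ and $b:T\times U\to R^l$ are bounded, measurable in the first argument and continuous in the second.

The Hilbert space $H\neq\{0\}$ is separable, $h\in H$, and $K\subset H$ is a closed convex cone with $K\cap(-K)=\{0\}$. The case $K=\{0\}$ is an equality constraint. The bounded linear operator $A:L_2(T;R^l)\to H$ is assumed to have a *kernel*. This means a measurable family of linear maps $a(t):R^l\to H$ such that

$$(A^*\lambda)(t)=a(t)^*\lambda\quad\text{a.e., for each }\lambda\in H.$$

Every Hilbert-Schmidt operator has a kernel.

The generalized infimum of $(P)$ is

$$\beta\equiv\lim_{\varepsilon\to+0}\inf\{F(u):u\in D,\ \operatorname{dist}(G(u),-K)\le\varepsilon\}.$$

A *minimizing approximate solution* in the sense of Warga [17] is a sequence $u^k\in D$ with $F(u^k)\to\beta$ and $\operatorname{dist}(G(u^k),-K)\to0$. One exists exactly when $\beta<\infty$. Put

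$$K^*\equiv\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in K\},\qquad L(u,\lambda)\equiv F(u)+\langle\lambda,G(u)\rangle,$$

$$V(\lambda)\equiv\inf_{u\in D}L(u,\lambda),\qquad V^*\equiv\sup_{\lambda\in K^*}V(\lambda).$$

For $\lambda\in K^*$ we have $\langle\lambda,y\rangle\le\|\lambda\|\operatorname{dist}(y,-K)$, and therefore $V^*\le\beta$.

Write $\gamma(t,v)\equiv(f(t,v),a(t)b(t,v))$ and $\Gamma(t)\equiv\gamma(t,U)\subset R^1\times H_t$. Thus $r(t)$ is the radius of the compact set $\Gamma(t)$. Define

$$\sigma^2\equiv\theta\int_Tr^2\,dm\qquad(0\cdot\infty\equiv0).$$

With $T_N\equiv\{t:\|a(t)\|\le N\}$, we have for all $u\in D$

$$\Big\|(F(u),G(u)+h)-\int_{T_N}\gamma(t,u(t))\,dm\Big\|\le\varepsilon_N, \tag{2}$$

where

$$\varepsilon_N\equiv\sup|f|\;m(T\setminus T_N)+\|A\|\sup|b|\;m(T\setminus T_N)^{1/2}\to0 .$$

By the measurable selection theorem, the set $D[\lambda]$ of minimizers of $L(\cdot,\lambda)$ is nonempty. It consists of the controls for which $\gamma(t,u(t))$ solves, for a.e. $t$, the problem

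$$s+\langle\lambda,y\rangle\to\min,\qquad(s,y)\in\Gamma(t). \tag{3}$$

We call $\lambda$ *nonsingular* if (3) has a unique solution for a.e. $t$. Then $(F(u),G(u))$ is the same for all $u\in D[\lambda]$, and we denote it by $Y(\lambda)$.

Fix a dense sequence $v_i$ in $U$. Let $z(t,\lambda)$ be the solution of (3) when it is unique, and $\gamma(t,v_1)$ otherwise. Uniqueness means that the diameter of the set of $1/n$-optimal points $\gamma(t,v_i)$ tends to zero. In that case $z(t,\lambda)$ is the limit of the first such points. Hence the uniqueness set and the function $z$ are measurable in $(t,\lambda)$, and the nonsingular multipliers form a Borel set. Note that $z(t,\lambda)$ depends on $\lambda$ only through its projection onto $H_t$.

**Lemma 2.1.** *If $\lambda$ is nonsingular and $L(u^k,\lambda)\to V(\lambda)$, then $(F(u^k),G(u^k))\to Y(\lambda)$. The map $Y$ is continuous on the set of nonsingular multipliers. At each of them $V$ has the Gateaux derivative $G(u)$, $u\in D[\lambda]$.*

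**Proof.** The excess of $\gamma(t,u^k(t))$ over the minimum in (3) tends to zero in $L_1$. So every subsequence has a further subsequence along which the excess tends to zero a.e. Along it, $\gamma(t,u^k(t))\to z(t,\lambda)$ a.e., by compactness and uniqueness. Dominated convergence on $T_N$ and (2) give the first assertion.

Since $G$ is bounded, the first assertion applies whenever $u^k\in D[\lambda^k]$ and $\lambda^k\to\lambda$. This proves continuity. Differentiability follows from

$$s\langle\mu,G(u_s)\rangle\le V(\lambda+s\mu)-V(\lambda)\le s\langle\mu,G(u)\rangle,\qquad u_s\in D[\lambda+s\mu].\qquad\square$$

## 3. Randomized Dual Regularization Algorithm

### 3.1. The Original and Perturbed Problems

Along with $(P)$, consider problems $(P^\delta)$, $0<\delta\le1$, of the kind described in Section 2. They have the same $T,m,U,H,K$ and satisfy

$$|F^\delta(u)-F(u)|\le\delta,\qquad\|G^\delta(u)-G(u)\|\le\delta\qquad\forall u\in D. \tag{4}$$

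The superscript $\delta$ marks objects belonging to $(P^\delta)$. Fix a common bound $M$ for $\|G\|$ and $\|G^\delta\|$. The functionals $V$ and $V^\delta$ are $M$-Lipschitz, and

$$|V^\delta(\lambda)-V(\lambda)|\le\delta(1+\|\lambda\|). \tag{5}$$

The regularization parameter $\alpha=\alpha(\delta)>0$ is subject to the consistency condition

$$\alpha(\delta)\to0,\qquad\delta^2/\alpha(\delta)\to0,\qquad\delta\to0. \tag{6}$$

### 3.2. Gaussian Perturbation of the Multiplier

An arbitrary Gaussian perturbation may be dominated by a few directions, and then it breaks all ties in a correlated way. The first lemma removes such directions.

**Lemma 3.1.** *Let $X_t\subset\ell_2$ be the ranges of a measurable family of linear maps $R^l\to\ell_2$. Suppose that $\int\dim(X_t\cap E)\,dm\le\theta\dim E$ for every finite-dimensional subspace $E$. Then for each $\theta'>\theta$ there is an invertible operator $Q$ with $\|Q\|\le1$ such that the orthogonal projections $\Pi_t$ onto $QX_t$ satisfy*

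$$\int_T\|\Pi_te\|^2\,dm\le\theta'\|e\|^2\qquad\forall e\in\ell_2. \tag{7}$$

**Proof.** Fix $\theta_1\in(\theta,\theta')$. Let $P_E$ be the orthogonal projection onto $E$. Let $n_\kappa(t,E)$ count the eigenvalues greater than $1-\kappa$ of the compression of $P_E$ to $X_t$. We first show that, for some $\kappa\in(0,1)$,

$$\int_Tn_\kappa(t,E)\,dm\le\theta_1\dim E\quad\text{for all finite-dimensional }E. \tag{8}$$

This is automatic if $E=\{0\}$ or $\dim E\ge l\,m(T)/\theta_1$. So if (8) fails for every $\kappa$, there are $\kappa_j\to0$ and subspaces $E_j$ of one dimension $d\ge1$ with $\int n_{\kappa_j}(t,E_j)\,dm>\theta_1d$.

Pass to a subsequence along which orthonormal bases of $E_j$ converge weakly, say to $e_1,\dots,e_d$. Then $P_{E_j}$ converges in the weak operator topology to $B=\sum e_i\otimes e_i$, and $0\le B\le I$. The subspace $E=\ker(I-B)$ has dimension at most $d$. The compressions to $X_t$ converge in norm. The compression of $B$ has the eigenvalue 1 with multiplicity $\dim(X_t\cap E)$. Hence

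$$\limsup_j n_{\kappa_j}(t,E_j)\le\dim(X_t\cap E).$$

The reverse Fatou lemma gives $\theta_1d\le\theta d$. This contradiction proves (8).

Now let $Q$ be invertible, with $\|Q\|\le1$ and $Q-I$ of finite rank. Put $S=Q^*Q$, let $S_t$ be its compression to $X_t$, and define

$$\Psi(Q)\equiv\int_T\ln\det S_t\,dm-\theta_1\ln\det S .$$

For $0<s<1$, let $E_s$ be spanned by the eigenvectors of $S$ with eigenvalues less than $s$. Then $S\ge s(I-P_{E_s})$. By the min-max principle, $S_t$ has at most $n_\kappa(t,E_s)$ eigenvalues less than $\kappa s$. Also,

$$-\ln x\le-\ln\kappa+\int_0^1\mathbf 1_{\{x<\kappa s\}}\frac{ds}s,\qquad0<x\le1.$$

Summing over the eigenvalues of $S_t$ and using (8), we obtain

$$-\int_T\ln\det S_t\,dm\le-l\,m(T)\ln\kappa+\theta_1\int_0^1\dim E_s\,\frac{ds}s .$$

The last integral equals $-\ln\det S$. Thus $\Psi(Q)\ge l\,m(T)\ln\kappa$ for all such $Q$.

Fix $\tau\in(0,1)$ so small that $c\equiv\tau\theta'+\theta_1\ln(1-\tau)>0$. If (7) fails for a unit vector $e$, replace $Q$ by

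$$\big(I-(1-\sqrt{1-\tau})\,e\otimes e\big)Q .$$

This multiplies $\det S$ by $1-\tau$ and $\det S_t$ by $1-\tau\|\Pi_te\|^2$. Therefore $\Psi$ decreases by at least $c$. Since $\Psi$ is bounded below, the process started at $Q=I$ reaches (7) after finitely many steps. $\square$

Let $\xi$ be an isonormal process on $\ell_2$, that is, a linear isometry of $\ell_2$ onto a space of centered Gaussian variables. For a random element of a Hilbert space write $\operatorname{Var}Z\equiv\mathsf E\|Z-\mathsf EZ\|^2$.

**Lemma 3.2.** *Let (7) hold. Let $Z_t$ be a bounded, jointly measurable family of random elements of a separable Hilbert space. Suppose that each $Z_t$ is a.s. a measurable function of the restriction of $\xi$ to $\Pi_t\ell_2$. Then*

$$\operatorname{Var}\int_TZ_t\,dm\le\theta'\int_T\operatorname{Var}Z_t\,dm .$$

**Proof.** Working coordinatewise, we may assume that the $Z_t$ are real and centered. Put $Z=\int Z_t\,dm$, and let $\mathsf E_t$ be the conditional expectation given $\xi|_{\Pi_t\ell_2}$.

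We use the Wiener chaos decomposition ([18], Chapters 2 and 4). It identifies the centered square-integrable functions of $\xi$ with the orthogonal sum of the symmetric tensor powers of $\ell_2$ of orders $n\ge1$. On the $n$th summand, $\mathsf E_t$ acts as $\Pi_t^{\otimes n}$. Since $\Pi_t^{\otimes n}\le\Pi_t\otimes I\otimes\dots\otimes I$, inequality (7) gives

$$\int_T\mathsf E(\mathsf E_tZ)^2\,dm\le\theta'\,\mathsf EZ^2 .$$

Consequently,

$$\mathsf EZ^2=\int_T\mathsf E(Z_t\,\mathsf E_tZ)\,dm\le\Big(\int_T\mathsf EZ_t^2\,dm\Big)^{1/2}\big(\theta'\,\mathsf EZ^2\big)^{1/2}.\qquad\square$$

**Lemma 3.3.** *For each $\varepsilon>0$ there is a random element $\eta\in K^*$ with $\|\eta\|\le\varepsilon$ and the following property. For every $\lambda\in H$, the multiplier $\lambda+\eta$ is a.s. nonsingular, and*

$$\operatorname{Var}Y(\lambda+\eta)\le\sigma^2+\varepsilon . \tag{9}$$

**Proof.** Let $p_1,p_2,\dots$ be dense in $\{p\in K^*:\|p\|\le1\}$. Define $J:H\to\ell_2$ by $Jy=(2^{-j}\langle p_j,y\rangle)_j$. If $Jy=0$, then $\pm y\in K^{**}=K$, so $y=0$. Since $J$ is injective, the subspaces $X_t=JH_t$ satisfy the hypothesis of Lemma 3.1.

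Take $\theta'>\theta$ and the corresponding operator $Q$. Let $e_j$ be the standard basis of $\ell_2$, let $n\ge2$, and put

$$\xi_j\equiv\xi(Qe_j),\qquad\zeta\equiv\frac{\varepsilon}{4n}\sum_{j\ge1}2^{-j}(nj+\xi_j)\,p_j .$$

The series converges absolutely a.s., because $\mathsf E\xi_j^2\le1$. For every $y\in H$,

$$\langle\zeta-\mathsf E\zeta,y\rangle=\frac{\varepsilon}{4n}\,\xi(QJy)\quad\text{a.s.}$$

Thus the projection of $\zeta$ onto $H_t$ is a nondegenerate Gaussian vector, determined by the restriction of $\xi$ to $QX_t$.

The minimum in (3) is a concave Lipschitz function of the projection of $\lambda$ onto $H_t$, so it is differentiable a.e. on $H_t$. The component $y$ of any solution of (3) is a supergradient. Hence the solution is unique at each point of differentiability. By Fubini's theorem, $\lambda+\zeta$ is a.s. nonsingular.

Apply Lemma 3.2 to $Z_t=\mathbf 1_{T_N}(t)\,z(t,\lambda+\zeta)$. Since $\operatorname{Var}Z_t\le r^2(t)$, estimate (2) gives

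$$\operatorname{Var}Y(\lambda+\zeta)\le\Big[\Big(\theta'\int_{T_N}r^2\,dm\Big)^{1/2}+\varepsilon_N\Big]^2 . \tag{10}$$

By Chebyshev's inequality, the event $\{|\xi_j|\le nj\ \forall j\}$ has probability at least $1-2/n^2$. On this event $\zeta\in K^*$ and $\|\zeta\|\le\varepsilon$. Let $\eta$ have the law of $\zeta$ conditioned on it. Conditioning preserves a.s. nonsingularity and increases a variance by a factor of at most $(1-2/n^2)^{-1}$.

The integral in (10) is finite. To obtain (9), choose first $N$ large, then $\theta'$ close to $\theta$, and then $n$ large. None of these choices depends on $\lambda$. $\square$

### 3.3. Dual Regularization with a Random Multiplier

Assume that $V^*<\infty$. We measure errors by the 1-Lipschitz function

$$\rho(s,y)\equiv\big(|s-V^*|^2+\operatorname{dist}^2(y,-K)\big)^{1/2}.$$

Let $\eta^\delta$ be given by Lemma 3.3 for $(P^\delta)$ with $\varepsilon=\delta$. Define

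$$W^\delta(\lambda)\equiv\mathsf EV^\delta(\lambda+\eta^\delta),\qquad\lambda_\delta\equiv\operatorname*{argmax}_{\lambda\in K^*}\{W^\delta(\lambda)-\alpha\|\lambda\|^2\},\qquad\hat\lambda_\delta\equiv\lambda_\delta+\eta^\delta . \tag{11}$$

The maximized functional is continuous and strongly concave, and it uses only the perturbed data. By (5),

$$|W^\delta(\lambda)-V(\lambda)|\le\delta(1+M+\|\lambda\|).$$

Comparison with an arbitrary fixed $\lambda\in K^*$ shows that the lower limit of the maximum in (11) is at least $V^*$. On the other hand,

$$W^\delta(\lambda_\delta)-\alpha\|\lambda_\delta\|^2\le V^*+\delta(1+M)+\frac{\delta^2}{2\alpha}-\frac\alpha2\|\lambda_\delta\|^2 .$$

In view of (6), it follows that

$$\alpha\|\lambda_\delta\|^2\to0,\qquad\delta\|\lambda_\delta\|\to0,\qquad W^\delta(\lambda_\delta)\to V^*,\qquad V(\lambda_\delta)\to V^* . \tag{12}$$

Put $(\bar F,\bar G)\equiv\mathsf EY^\delta(\hat\lambda_\delta)$. By Lemma 2.1 and dominated convergence, $\bar G$ is the derivative of $W^\delta$ at $\lambda_\delta$. The condition for a maximum on the cone $K^*$ reads

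$$\bar G-2\alpha\lambda_\delta\in-K,\qquad\langle\lambda_\delta,\bar G\rangle=2\alpha\|\lambda_\delta\|^2 .$$

Moreover, $\|\eta^\delta\|\le\delta$ implies

$$|W^\delta(\lambda_\delta)-\bar F-\langle\lambda_\delta,\bar G\rangle|\le M\delta .$$

Together with (12), these relations give $\rho(\bar F,\bar G)\to0$. Finally, by (9),

$$\big(\mathsf E\rho^2(Y^\delta(\hat\lambda_\delta))\big)^{1/2}\le\rho(\bar F,\bar G)+\big((\sigma^\delta)^2+\delta\big)^{1/2}.$$

We have proved the following result.

**Theorem 3.1.** *Let $V^*<\infty$, and let (4) and (6) hold. The multiplier $\hat\lambda_\delta\in K^*$ is a.s. nonsingular for $(P^\delta)$. Uniformly over its realizations,*

$$\delta\|\hat\lambda_\delta\|\to0,\qquad V(\hat\lambda_\delta)\to V^*,\qquad\delta\to0 .$$

*The value $Y^\delta(\hat\lambda_\delta)$, shared by all minimizers of the perturbed Lagrangian, satisfies*

$$\limsup_{\delta\to0}\mathsf E\rho^2(Y^\delta(\hat\lambda_\delta))\le\limsup_{\delta\to0}(\sigma^\delta)^2 .$$

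### 3.4. Iterative Dual Regularization

Fix $\delta$ and $\alpha$, and let $\eta^1,\eta^2,\dots$ be independent copies of $\eta^\delta$. Starting from $\lambda^1=0$, take *any* $u^j\in D^\delta[\lambda^j+\eta^j]$ and put

$$\lambda^{j+1}=Pr_{K^*}\Big(\lambda^j+\frac1{2\alpha j}\big(G^\delta(u^j)-2\alpha\lambda^j\big)\Big). \tag{13}$$

This is the iteration of [3] with fixed $\alpha$ and a perturbed argument. The controls are not averaged.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*

$$\mathsf E\|\lambda^{j+1}-\lambda_\delta\|^2\le\frac{M^2}{\alpha^2j},\qquad\lim_{j\to\infty}\mathsf E\rho^2(F^\delta(u^j),G^\delta(u^j))=\mathsf E\rho^2(Y^\delta(\hat\lambda_\delta)).$$

**Proof.** By independence, $\lambda^j+\eta^j$ is a.s. nonsingular. Hence $G^\delta(u^j)$ does not depend on the choice of $u^j$, and its conditional mean is $\nabla W^\delta(\lambda^j)$.

By induction $\|\lambda^j\|\le M/(2\alpha)$, so $\|G^\delta(u^j)-2\alpha\lambda^j\|\le2M$. Put $d_j=\mathsf E\|\lambda^j-\lambda_\delta\|^2$. Strong concavity and nonexpansiveness of the projection give

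$$d_{j+1}\le(1-2/j)\,d_j+M^2/(\alpha j)^2 .$$

The first assertion follows by induction.

The element $\lambda^j+\eta^j$ has the same law as $\lambda^j+\eta^\delta$, where $\eta^\delta$ is independent of the whole process. The latter tends to $\hat\lambda_\delta$ in probability. The second assertion follows because $Y^\delta$ is bounded and continuous on the nonsingular multipliers. $\square$

## 4. The Stable Sequential Kuhn-Tucker Theorem for All Minimizers

### 4.1. The Sharp Estimate in the Case of Arbitrary $\theta$

**Theorem 4.1.** *Let $V^*<\infty$. For every $\varepsilon>0$ there is a nonsingular $\lambda\in K^*$ such that $V(\lambda)\ge V^*-\varepsilon$ and*

$$|F(u)-V^*|^2+\operatorname{dist}^2(G(u),-K)\le\theta\int_Tr^2\,dm+\varepsilon\qquad\forall u\in D[\lambda]. \tag{14}$$

*The estimate is sharp. For each integer $N\ge1$ there is a linear problem with $\theta=1/N$ and $\int r^2\,dm=1$ in which, for every $\lambda$, the left side of (14) equals $1/N$ for some $u\in D[\lambda]$.*

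**Proof.** Apply Theorem 3.1 with $(P^\delta)=(P)$ and $\alpha=\delta$. For small $\delta$, choose a nonsingular realization of $\hat\lambda_\delta$ at which $\rho^2$ does not exceed its mean. This gives (14).

For sharpness, divide $T=(0,1)$ into $N$ equal intervals. On the $i$th interval let $a(t)$ be the $i$th basis vector of $H=R^N$. Take $U=[-1,1]$, $b(t,v)=v$, $f=0$, $h=0$ and $K=\{0\}$. Then $\theta=1/N$, $r\equiv1$ and $V^*=0$. For any $\lambda$, some minimizer is constant and equal to $\pm1$ on each interval. It has $\|G(u)\|^2=1/N$. $\square$

The following special case is geometric.

**Corollary 4.1.** *Let $\Gamma_1,\dots,\Gamma_N$ be nonempty compact sets of radii $r_i$, lying in finite-dimensional subspaces $H_i\subset H$. Put $\theta=\sup_E\sum_i\dim(H_i\cap E)/\dim E$. Then every point of $\operatorname{conv}(\Gamma_1+\dots+\Gamma_N)$ is at distance at most $(\theta\sum r_i^2)^{1/2}$ from the set of exposed points of this convex hull.*

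**Proof.** Take the counting measure on $\{1,\dots,N\}$, $U=\prod\Gamma_i$, $a(i)b(i,v)=v_i$, $f=0$ and $K=\{0\}$. Let $h$ be the given point. Then $V^*=0$, and a nonsingular $\lambda$ exposes the point $G(u)+h$, $u\in D[\lambda]$. $\square$

For comparison, Cassels's bound [7] for the distance to the sum itself is $(\sum r_i^2)^{1/2}$.

### 4.2. The Stable Kuhn-Tucker Theorem in the Case $\theta=0$

The following quantity depends only on the perturbed data and on $\delta$:

$$c^\delta(\lambda)\equiv\delta\|\lambda\|+\sup_{u\in D^\delta[\lambda]}\big\{\operatorname{dist}(G^\delta(u),-K)+|\langle\lambda,G^\delta(u)\rangle|\big\}.$$

It collects the conditions of Theorem 4.3 in [3], now imposed on all minimizers.

**Theorem 4.2.** *Let $\theta=0$ for the exact problem $(P)$, let (4) hold, and let $\delta^k\to0$. A minimizing approximate solution of $(P)$ exists if and only if there are $\lambda^k\in K^*$ with*

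$$c^{\delta^k}(\lambda^k)\to0 . \tag{15}$$

*For such multipliers, every sequence $u^k\in D^{\delta^k}[\lambda^k]$ is a minimizing approximate solution, and $V(\lambda^k)\to V^*=\beta$.*

*When $\beta<\infty$, one may take any $\lambda^k$ that minimizes $c^{\delta^k}$ on $K^*$ to within $1/k$. If also $\sigma^{\delta^k}\to0$, for example if $\theta^{\delta^k}=0$, then the multipliers $\hat\lambda_{\delta^k}$ of Theorem 3.1 satisfy (15) in probability.*

**Proof.** We begin with necessity. Here $V^*\le\beta<\infty$ and $\sigma=0$. For $u\in D[\lambda]$ we have $\langle\lambda,G(u)\rangle=V(\lambda)-F(u)$. So for each $\varepsilon>0$, Theorem 4.1 provides a nonsingular $\lambda\in K^*$ with

$$\operatorname{dist}(G(u),-K)+|\langle\lambda,G(u)\rangle|\le\varepsilon,\qquad u\in D[\lambda].$$

Keep this $\lambda$ fixed and take arbitrary $u^k\in D^{\delta^k}[\lambda]$. By (4) and (5),

$$L(u^k,\lambda)\le V(\lambda)+2\delta^k(1+\|\lambda\|).$$

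Lemma 2.1 and (4) give $G^{\delta^k}(u^k)\to G(u)$. Since the $u^k$ were arbitrary, $\limsup c^{\delta^k}(\lambda)\le\varepsilon$. Therefore $\inf_{K^*}c^{\delta^k}\to0$, and (15) holds for the stated choice of $\lambda^k$.

For sufficiency, let (15) hold and $u^k\in D^{\delta^k}[\lambda^k]$. Then $\operatorname{dist}(G(u^k),-K)\to0$, whence $\beta\le\liminf F(u^k)<\infty$. By (4), (5) and (15),

$$F(u^k)=V^{\delta^k}(\lambda^k)+o(1)=V(\lambda^k)+o(1)\le V^*+o(1)\le\beta+o(1).$$

Thus both $F(u^k)$ and $V(\lambda^k)$ tend to $V^*=\beta$.

The last assertion follows from Theorem 3.1, estimate (5) and the identity $\langle\lambda,G^\delta(u)\rangle=V^\delta(\lambda)-F^\delta(u)$ for $u\in D^\delta[\lambda]$. $\square$

Apart from its last assertion, the theorem places no condition on $\theta^\delta$. In particular, the perturbed operators may have finite rank. The minimization of $c^\delta$ is in general a nonconvex problem, whereas (11) is a concave maximization.

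### 4.3. Necessity of the Condition $\theta=0$ for Equality Constraints

**Theorem 4.3.** *Let $\theta>0$, $K=\{0\}$ and $b(t,v)=v$. Let $U\subset R^l$ be any convex compact set with nonempty interior. Then there are an integrand $f$, convex in $v$, and an element $h$ with the following properties. Problem $(P)$ is solvable and has a Kuhn-Tucker vector. Yet for every sequence $\lambda^k\in H$, some sequence of minimizers from $D[\lambda^k]$ is not a minimizing approximate solution.*

**Proof.** A translation of $U$ only changes $h$, so we may assume that $U$ contains the ball of radius $2\tau>0$ about zero.

Choose a finite-dimensional $E$ with $H_t\cap E\ne\{0\}$ on a set of positive measure. Projecting a suitable fixed basis vector of $R^l$ onto $a(t)^{-1}E$ and scaling, we obtain a measurable $q(t)$ such that $|q(t)|\le\tau$, $a(t)q(t)\in E$, and $a(t)q(t)\ne0$ on a set of positive measure. Replace $E$ by the smallest subspace containing almost all the vectors $a(t)q(t)$. By compactness of its unit sphere,

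$$\int_T|\langle e,a(t)q(t)\rangle|\,dm\ge c>0\qquad\forall e\in E,\ \|e\|=1. \tag{16}$$

Put $f(t,v)=\operatorname{dist}(v,[-q(t),q(t)])$ and $h=0$. Then $u=0$ is a solution, $\beta=0$, and zero is a Kuhn-Tucker vector.

Let $\lambda^k$ be arbitrary and $u^k\in D[\lambda^k]$. We may assume that $F(u^k)\to0$, since otherwise there is nothing to prove. Write

$$u^k(t)=\nu^k(t)q(t)+w^k(t),\qquad|\nu^k(t)|\le1,\qquad|w^k(t)|=f(t,u^k(t)).$$

Choose a unit vector $e^k\in E$ such that the projection of $\lambda^k$ onto $E$ is a nonnegative multiple of $e^k$. Put $s^k(t)=-\operatorname{sign}\langle e^k,a(t)q(t)\rangle$. Define $\tilde u^k=s^kq+w^k$ where $|w^k|\le\tau$, and $\tilde u^k=u^k$ elsewhere.

The new control takes values in $U$. The replacement increases neither $f(t,\cdot)$ nor $\langle\lambda^k,a(t)\,\cdot\,\rangle$. Hence $\tilde u^k\in D[\lambda^k]$. Since $w^k\to0$ in $L_1$ and all the functions are uniformly bounded, $\tilde u^k-s^kq\to0$ in $L_2$. By (16),

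$$\liminf_k\|A\tilde u^k\|\ge\liminf_k|\langle e^k,A(s^kq)\rangle|\ge c .$$

So $\tilde u^k$ is not a minimizing approximate solution. $\square$

**Remark 4.1.** Theorem 4.2 does not extend to arbitrary convex functionals. In the second problem of Example 1.1, where $\theta=0$, take

$$F(u)=\min_{|s|\le1}\int_0^1|u(t)-s|\,dt .$$

For each real $p$, the function $\min_{|v|\le1}(|v-s|+pv)$ is affine in $s\in[-1,1]$. Hence every Lagrangian has a minimizer with $s=\pm1$, and for it $F(u)=1-s\int u\,dt$. If such minimizers are asymptotically feasible, they tend weakly to zero. Then $F(u)\to1$, although $\beta=0$.

## 5. Possible Applications of the Theorem

### 5.1. Application in Optimal Control

Consider the problem with pointwise state constraints

$$(P_{OC})\qquad\int_0^1\big(\langle c(t),x(t)\rangle+\varphi(t,u(t))\big)\,dt\to\inf,\qquad u(t)\in U,$$

$$\dot x=Bx+b(t,u(t)),\quad x(0)=x_0\in R^l,\qquad C_1x(t)=h_1(t),\quad C_2x(t)\le h_2(t).$$

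The matrices $B$ and $C=\binom{C_1}{C_2}$ are constant, $c$ is integrable, and $h_1,h_2$ are continuous. The functions $\varphi,b$ satisfy the conditions on $f,b$ in Section 2. The compact set $U$ is arbitrary and may be finite.

Cauchy's formula reduces this problem to $(P)$, with $H$ a vector-valued space $L_2(0,1)$, $K=\{0\}\times\{y\ge0\}$ and

$$(a(t)v)(s)=\mathbf 1_{\{s>t\}}\,Ce^{(s-t)B}v .$$

The set $D[\lambda]$ consists exactly of the controls that satisfy the maximum principle

$$u(t)\in\operatorname*{Argmax}_{v\in U}\{\langle\psi(t),b(t,v)\rangle-\varphi(t,v)\},\qquad\dot\psi=-B^*\psi+c+C^*\lambda,\quad\psi(1)=0. \tag{17}$$

By analyticity, the support of a nonzero element of $H_t$ begins at $t$. Nonzero elements belonging to different $t$ are therefore linearly independent. So a subspace of dimension $d$ meets at most $d$ of the spaces $H_t$ nontrivially, and $\theta=0$.

If the pair $(C,B)$ is observable, finitely many linear constraints on $x(1)$ may be added. Indeed, the $L_2$-component of $a(t)v$ is then nonzero for $v\ne0$ and $t<1$, and the same argument applies. Theorems 3.1 and 4.2 now give the following result.

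**Theorem 5.1.** *Let $(P_{OC})$ have a minimizing approximate solution. Let perturbed problems of the same form satisfy (4) with $\delta^k\to0$. Then there are multipliers $\lambda^k\in K^*$, nonsingular for the perturbed problems, such that every sequence of controls satisfying (17) with the perturbed data and $\lambda=\lambda^k$ is a minimizing approximate solution of $(P_{OC})$. They can be chosen among the realizations of (11).*

The trajectories are equi-Lipschitz, so the violation of the state constraints tends to zero uniformly.

Suppose, in addition, that the data used in (17) have $(C,B)$ observable, $\varphi$ and $b$ linear in $v$, and $b(t,\cdot)$ injective, and that $U$ is convex. Then a nonsingular multiplier determines a single control, with values at extreme points of $U$. Thus uniquely determined bang-bang extremals form a minimizing approximate solution even when every optimal control is singular.

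### 5.2. Application in Ill-Posed Inverse Problems

We turn to the autonomous symmetric case of the final observation problem in [3]. Let $\Omega\subset R^n$ be a bounded Lipschitz domain. The triple $\pi=(u,v,w)$ is to be recovered from $z(\cdot,1)=h\in L_2(\Omega)$, where

$$z_t-(d_{ij}(x)z_{x_j})_{x_i}+d_0(x)z=u,\qquad z(\cdot,0)=v,\qquad\frac{\partial z}{\partial N}+d_1(x)z=w\ \text{ on }\partial\Omega\times(0,1).$$

The coefficients are bounded and measurable, and $(d_{ij})$ is symmetric and uniformly positive definite. Each unknown takes values in a given compact subset of $R^1$, for instance $\{0,1\}$.

Let $T$ be the disjoint union of $\Omega\times(0,1)$, $\Omega$ and $\partial\Omega\times(0,1)$. The operator $A\pi=z(\cdot,1)$ is bounded from $L_2(T)$ to $L_2(\Omega)$ [19]. Denote by $(P_{IP})$ the problem of minimizing any integral functional as in Section 2 subject to $A\pi=h$.

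Let $\mu_j$ and $\phi_j$ be the eigenvalues and orthonormal eigenfunctions of the elliptic problem. The $\mu_j$ grow like $j^{2/n}$, and $\|\phi_j\|^2_{L_2(\partial\Omega)}=O(1+|\mu_j|)$. Hence, for a.e. $x\in\Omega$ and a.e. $x\in\partial\Omega$, the series

$$p(x,s)\equiv\sum_je^{-\mu_js}\phi_j(x)\,\phi_j$$

converges in $L_2(\Omega)$ for all $s>0$. Testing the equation with $\phi_j$ shows that $A$ has the kernel $p(x,1-t)$ on the two cylinders and $p(x,1)$ on $\Omega$.

We claim that $\theta=0$. Suppose that the kernel lies in a finite-dimensional subspace $E$ on a set of positive measure. This cannot happen on $\Omega$, because the map from $v$ to $z(\cdot,1)$ is injective.

On either cylinder, Fubini's theorem gives a set $\omega$ of positive measure in $\Omega$ or $\partial\Omega$ with the following property: for $x\in\omega$, we have $p(x,s)\in E$ for a set of $s$ of positive measure. For $\lambda\perp E$, the Dirichlet series $\langle p(x,s),\lambda\rangle$ is analytic in $s$ and so vanishes identically. By uniqueness of its coefficients,

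$$\sum_{j:\ \mu_j=\mu}\phi_j(x)\,\phi_j\in E\quad\text{for every eigenvalue }\mu .$$

Only finitely many eigenspaces meet $E$ nontrivially. Hence all but finitely many $\phi_j$ vanish on $\omega$.

If $\omega\subset\Omega$, this contradicts completeness of the $\phi_j$. Suppose that $\omega\subset\partial\Omega$. Eigenfunction expansions of $W_2^1$-functions converge in $W_2^1(\Omega)$, so the functional $y\mapsto\int_\omega y$ is continuous in the norm of $L_2(\Omega)$. It vanishes on $C_0^\infty(\Omega)$ but not at $y\equiv1$, which is impossible.

Thus $\theta=0$, and Theorem 4.2 applies.

**Theorem 5.2.** *Let $h=A\pi$ for some triple $\pi$ with the prescribed ranges of values. Let the perturbed data satisfy (4) with $\delta^k\to0$. Then there are $\lambda^k\in L_2(\Omega)$, determined by the perturbed data and $\delta^k$, that satisfy (15). Every sequence of minimizers of the corresponding perturbed Lagrangians is a minimizing approximate solution of $(P_{IP})$. If the perturbed equations are of the same type, the multipliers of Theorem 3.1 satisfy (15) in probability.*

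In particular, for two-valued unknowns a minimizing approximate solution is obtained by thresholding a single adjoint state for each $k$, however ties are resolved.
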